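# On the Energy Complexity of Smooth Non-Convex Learning with Arbitrary Wake-Up Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The energy spent in a round of distributed training depends on which devices are awake, not only on how many. We determine, up to logarithmic factors, the least energy needed to find an $\varepsilon$-stationary point of a weighted average of non-convex losses, for arbitrary wake-up costs. The losses are mean-square $L$-smooth, no loss has more than half of the weight, the costs are known, and protocols are dimension-free. Let $\Delta$ bound the initial gap, let $K=L\Delta/\varepsilon^2\ge2$, and let $A(\eta)$ be the cost of averaging one vector per device to relative accuracy $\eta$. The optimal energy is $A(0)+K\sup_{0<\eta\le1}\eta A(\eta)$, up to a factor $O(\log^2K)$. The same method determines, up to logarithmic factors, the total energy and the awake complexity of this problem on every known peer-to-peer network in the sleeping model, with shared randomness. Finally, we give networks on which the natural cut conditions cost $O(K^{1+\delta})$, for any fixed $\delta>0$, while learning costs $\Omega(K^{3/2})$.

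## CCS CONCEPTS

• **Theory of computation → Distributed algorithms**; Mathematical optimization.

## KEYWORDS

Energy complexity, peer-to-peer learning, sleeping model, lower bounds.

## 1 INTRODUCTION

Basmadjian et al. [1] measure the energy of training on phones and on a server, and report large savings for a peer-to-peer (P2P) algorithm. They ask for a generic way to quantify the energy of learning on different architectures. Measurements compare particular algorithms. To compare the architectures themselves, one needs the least energy that any algorithm can spend on each.

Optimization theory provides this quantity for special costs. If each gradient of one of $n$ mean-square smooth losses costs one unit, the optimum is $\Theta(n+\sqrt nK)$ [2–4]. Mobile systems are less regular. One base station serves many phones, cells overlap, relays are shared, and devices become unavailable together.

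What determines the energy of learning when these costs are arbitrary? We show that the answer is the energy of averaging, a problem with no loss function in it. The main step is a lower bound. It turns any family of vectors whose mean is expensive to estimate into a learning problem that forces this expense repeatedly.

Our contributions, under the assumptions of Sections 2 and 3.2.1, are the following.

- We characterize the optimal energy within $O(\log^2K)$ for arbitrary costs and arbitrary correlations of availability within a round. The factor does not depend on the number of devices.
- We characterize the total energy and the worst-case number of awake rounds per device on every P2P network in the sleeping model, up to logarithmic factors.
- We show that cut conditions can underestimate the energy by a polynomial factor.

Section 2 sets up the model. Section 3 gives the algorithm and the main theorem. Section 4 treats P2P networks, and Section 5 evaluates the formula on examples. Sections 6 and 7 discuss related work and open questions. The proofs are in the appendix.

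## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem Setting

Device $i\in[n]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ and can query its value and gradient. The objective is

$$f=\sum_i\pi_if_i,\qquad 0<\pi_i\le\tfrac12,\qquad\sum_i\pi_i=1,$$

with known weights. A peer's personalized objective in [1] has this form after normalization, provided that no weight exceeds $1/2$. The goal is to output $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$, with probability at least $2/3$.

A *platform* is a known finite set of *actions*. Each action has a nonnegative cost and wakes a random set of devices. The set has a known, arbitrary distribution and is drawn independently at each use. Every device is woken with positive probability by some action. In particular, any cost function on the subsets of $[n]$ defines a platform.

In each round, a randomized *protocol* chooses an action from the full history. Each awake device then makes adaptive local queries, using the history, the awake set and its own answers. All answers join the history at the end of the round.

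A protocol is *dimension-free* if it uses at most $Q$ rounds and at most $Q$ queries per device per round. The number $Q$ may be arbitrarily large, but it may not depend on $d$ or on the losses. The *energy complexity* $\mathcal E$ is the infimum of the worst-case expected total cost, over dimension-free protocols that meet the goal in every dimension.

### 2.2 The Cost of Averaging

For vectors $v=(v_1,\dots,v_n)$, write

$$\bar v=\sum_i\pi_iv_i,\qquad \operatorname{Var}(v)=\sum_i\pi_i\|v_i-\bar v\|^2.$$

A nonempty set $S$ *resolves* $(v,\eta)$ if the affine hull of $\{v_i:i\in S\}$ is within distance $\eta$ of $\bar v$.

A *plan* chooses actions using only its own randomness and the sets woken so far, and it stops almost surely. Let $A_v(\eta)$ be the infimum of the expected cost over plans whose woken sets have a union that resolves $(v,\eta)$. Define

$$A(\eta)=\sup_{\operatorname{Var}(v)\le1}A_v(\eta),\qquad \Gamma=\sup_{0<\eta\le1}\eta A(\eta).$$

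For affinely independent vectors, only $[n]$ resolves $(v,0)$. Hence $A(0)$ is the cost of waking every device once.

If a plan has expected cost $e$ and resolves $(v,\eta)$ with probability $s$, repeating it until it succeeds shows that

$$e\ge s\,A_v(\eta).\tag{1}$$

## 3 THE ALGORITHM AND ITS THEORETICAL GUARANTEES

### 3.1 Nested Averaging

An *averaging rule* is a plan that ends by choosing real weights $\xi_i$, which sum to one and vanish outside the woken devices. It never looks at the vectors. It has *error* $\sigma^2$ if

$$\mathbb E\Big\|\sum_i\xi_iv_i-\bar v\Big\|^2\le\sigma^2\operatorname{Var}(v)\quad\text{for all }v.$$

The algorithm is the nested variance reduction of Zhou, Xu and Gu [5], with averaging rules in place of uniform mini-batches. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$.

**Nested Averaging Algorithm**

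1. Let $H$ be the least positive integer with $2^H\ge16HK$. Set $T=2^H$ and $\gamma=1/(2LH)$.
2. Set $x_0=0$. Wake every device and compute $g_0=\nabla f(x_0)$.
3. For $t=1,\dots,T-1$, set $x_t=x_{t-1}-\gamma g_{t-1}$. Run a fresh averaging rule with error $2\cdot4^{-\nu(t)}$, and set
$$g_t=g_{t^-}+\sum_i\xi_i\big(\nabla f_i(x_t)-\nabla f_i(x_{t^-})\big).$$
4. Output one of $x_0,\dots,x_{T-1}$ uniformly at random.

### 3.2 Theoretical Guarantees

*3.2.1 Assumptions.* The parameters $L$ and $\Delta$ are known.

**Assumption 1** (mean-square smoothness). For all $x,y$,
$$\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2** (bounded gap). We have $f(0)-\inf f\le\Delta$ and $K=L\Delta/\varepsilon^2\ge2$.

*3.2.2 Energy Analysis.* In the definition of $A(\eta)$, the plan may depend on the vectors. The first lemma shows that one rule can serve all vectors at the same cost.

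**Lemma 1.** *For $\eta\in(0,1]$ and $\delta>0$, some averaging rule has error $2\eta^2$ and expected cost at most $A(\eta)+\delta$. Conversely, every rule with error $\eta^2$ has expected cost at least $\frac34A(2\eta)$.*

**Lemma 2.** *Under Assumptions 1 and 2, Nested Averaging satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2/4$.*

The next lemma is the core of the paper.

**Lemma 3.** *For the class given by Assumptions 1 and 2, $\mathcal E\ge c\,(A(0)+K\eta A(\eta))$ for every $\eta\in(0,1]$.*

Its hard objective is a chain of about $K\eta$ hidden directions. Each direction is the weighted mean of shares held by the devices. A set that cannot average a given family of vectors learns too little from its shares to open the next link of the chain.

**Theorem 1** (energy complexity). *For every platform, under Assumptions 1 and 2,*
$$c\,\big(A(0)+K\Gamma\big)\ \le\ \mathcal E\ \le\ C\,\big(A(0)+K\Gamma\log^2K\big).$$

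**Remark 1.** The lower bound allows free local training between exchanges. The upper bound uses at most two gradients per awake device per round, so the energy of computation can be included in the action costs. We do not claim that optimal rules can be found efficiently: computing $A(0)$ already includes set cover.

## 4 P2P NETWORKS OF MOBILE DEVICES

In a P2P network there is no common history, and information moves only through awake nodes. We use the synchronous sleeping model [6].

### 4.1 Model

The network is a known connected graph with node set $V\supseteq[n]$. Nodes in $[n]$ are *holders*, and the other nodes have no data. All nodes share a random seed.

In each round, an awake node makes adaptive local queries and then exchanges messages of any length with its awake neighbors. Its decisions depend only on the seed, the round number, its own answers and the messages it has received. Holder 1 must output $\hat x$. Protocols are dimension-free as before.

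Node $u$ pays a price $w_u\ge0$ per awake round, and $\mathcal E_w$ denotes the resulting energy complexity. The *awake complexity* $\mathcal B$ is the least $b$ such that some protocol meets the goal and never wakes any node more than $b$ times. It measures the battery that a device needs.

### 4.2 Guarantees

Write $w(U)=\sum_{u\in U}w_u$, and define

$$A_w(\eta)=\sup_{\operatorname{Var}(v)\le1}\ \min\{w(U):U\text{ is connected and }U\cap[n]\text{ resolves }(v,\eta)\}.$$

Let $\Gamma_w=\sup_{0<\eta\le1}\eta A_w(\eta)$. Let $\Gamma_*$ be the supremum of $\Gamma_w$ over prices that sum to one. Put $\Lambda=\log_2(1/\min_i\pi_i)$, which equals $\log_2n$ for uniform weights.

**Lemma 4.** *Let $\eta\in(0,1]$ and $\delta>0$, and let $i,i'$ be independent draws from $\pi$. There are a random connected set $U\ni i,i'$ and averaging weights $\xi$ supported on $U$ with the following properties. The weights are independent of $(i,i')$ and have error $2\eta^2$, and*
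$$\mathbb E\,w(U)\le42\,\Gamma_w(1/\eta+\Lambda)+\delta.$$

**Theorem 2** (sleeping networks). *For every network, under Assumptions 1 and 2:*

*(a) for all prices $w$,*
$$c\,\big(A_w(0)+K\Gamma_w\big)\le\mathcal E_w\le C\,\big(A_w(0)+K\Gamma_w(\log K+\Lambda)\log K\big);$$

*(b) the awake complexity satisfies*
$$c\,(1+K\Gamma_*)\le\mathcal B\le C\,\big(\log|V|+K\Gamma_*(\log K+\Lambda)\log K\big).$$

*The upper bounds use messages of $O(\log K)$ vectors and deliver $\hat x$ to every holder.*

## 5 EVALUATION

We evaluate the formulas analytically, with uniform weights.

### 5.1 Three Platforms

*Unit cost per device.* Uniform sampling and Lemma 1 give $A(\eta)=O(\min\{n,\eta^{-2}\})$. For orthonormal $v_i$, the affine hull of at most $n/2$ of them is at distance at least $n^{-1/2}$ from $\bar v$. Thus $\Gamma=\Theta(\sqrt n)$, and we recover the classical $n+\sqrt nK$ up to logarithms.

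*Disjoint cells.* Let $n=q^2$, and let each action wake one of $q$ disjoint cells of size $q$, at unit cost. The same argument, applied to cells, gives $\mathcal E=\tilde\Theta(\sqrt n+n^{1/4}K)$.

*Overlapping cells.* Now let the cells be all the lines of the affine plane $\mathbb F_q^2$. Still $A(0)=q$. Average over $M$ random parallel lines in a random direction. Centered functions that are constant along different directions are orthogonal, so this rule has error $1/(Mq)$. Lemma 1 gives $\Gamma=\Theta(1)$, and hence $\mathcal E=\tilde\Theta(\sqrt n+K)$.

The last two platforms have the same cell sizes and prices, but their energies differ by a polynomial factor.

### 5.2 Cuts Do Not Determine the Energy

Let $X,X'$ be sets of holders, each of $\pi$-mass at least $p>0$. Let $Z\subseteq V$ meet every path from $X$ to $X'$. Theorem 2(a) with $w=\mathbf 1_Z$, together with fact (4) in the appendix, shows that the nodes of $Z$ need $\Omega(1+K\sqrt p)$ awake rounds in total.

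This suggests a combinatorial formula. Let $\mathrm{Cut}_w$ be the minimum of $\sum_uw_ub_u$ over $b\ge0$ such that

$$\sum_{u\in Z}b_u\ge1+K\sqrt p\quad\text{for all such }X,X',p,Z.$$

**Theorem 3** (failure of cut conditions). *For every $\delta>0$ there are priced networks, with $K\to\infty$ and $|V|\le K^{O_\delta(1)}$, such that*
$$\mathrm{Cut}_w\le2K^{1+\delta}\qquad\text{and}\qquad\mathcal E_w\ge cK^{3/2}.$$

## 6 RELATED WORK

The unit-cost case is settled in [2–4]. Horváth and Richtárik [7] give upper bounds for a prescribed arbitrary sampling. The closest cost models that we know are those of Jiang, Rodomanov and Stich [8], who price a few client-selection strategies, and of Jin et al. [9], who trade full-batch queries against single-sample queries. To our knowledge, no published bound is nearly tight for arbitrary set costs.

In decentralized optimization, Scaman et al. [10] and Luo et al. [11] bound communication rounds, and Nabli and Oyallon [12] count link activations. Tyurin [13] uses minimum cuts to study time under bandwidth constraints. Zhang, Nguyen and He [14] reduce per-node energy by designing mixing matrices. Dufoulon, Pandurangan and Robinson [15] prove energy lower bounds in the sleeping model for graph problems.

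Our proofs borrow several ideas. The nested estimator is from [5]. Chains with hidden directions and the soft projection come from Woodworth and Srebro [16] and Carmon et al. [17]. Arjevani et al. [18] hide each link with noise, whereas we hide it with a real, approximate version of linear secret sharing [19]. Lemma 4 uses region growing [20]. The tensor-square argument in Theorem 3 is close to Vybíral's method for quadrature lower bounds [21].

## 7 CONCLUSION

For mean-square smooth non-convex learning, two averaging costs, $A(0)$ and $\Gamma$, determine the optimal energy up to logarithmic factors. A P2P network and a server platform can therefore be compared without choosing a learning algorithm for either.

These are worst-case bounds in high dimension, and they do not predict measurements on a particular dataset. The logarithmic gaps, convex losses under arbitrary set costs, and availability that is correlated over time are not settled here.

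## A PROOFS OF THEORETICAL RESULTS

We use the minimax theorem [22] in the following form. For a bilinear function on two finite-dimensional convex sets, one of which is compact, the infimum and the supremum can be exchanged.

### A.1 Proof of Lemma 1

Put $\hat A=A(\eta)+\delta/2$. For a rule with finite expected cost $e$ and bounded weights, let $b_i=(\xi_i-\pi_i)/\sqrt{\pi_i}$ and form the block-diagonal matrix

$$N=\operatorname{diag}\big(e/\hat A,\ \mathbb E[bb^\top]/\eta^2\big).$$

These matrices form a convex set, because rules can be mixed.

Let $Z\succeq0$ have trace one and diagonal blocks $z\in\mathbb R$ and $X$. Write $X_{ij}=\sqrt{\pi_i\pi_j}\langle v_i,v_j\rangle$. Then $\operatorname{Var}(v)\le1-z$, and

$$\langle N,Z\rangle=\frac{ze}{\hat A}+\frac1{\eta^2}\,\mathbb E\Big\|\sum_i\xi_iv_i-\bar v\Big\|^2.$$

By the definition of $A(\eta)$ and scaling, some plan of expected cost at most $\hat A$ resolves $(v,\eta\sqrt{1-z})$. Fix suitable weights for each resolving set. The resulting rule has $\langle N,Z\rangle\le1$.

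The minimax theorem gives $\inf_N\lambda_{\max}(N)\le1$. Choose a rule with $\lambda_{\max}(N)\le\min\{2,(A(\eta)+\delta)/\hat A\}$. Its expected cost is at most $A(\eta)+\delta$. Its mean squared error is at most $2\eta^2\sum_i\pi_i\|v_i\|^2$ for all $v$. The weights sum to one, so we may center $v$, which gives error $2\eta^2$.

Conversely, let $\operatorname{Var}(v)\le1$. By Markov's inequality, a rule with error $\eta^2$ resolves $(v,2\eta)$ with probability at least $3/4$. Apply (1). □

### A.2 Proof of Lemma 2

Let $e_t=g_t-\nabla f(x_t)$ and $\zeta_t=e_t-e_{t^-}$. The rule at time $s$ is independent of the past. By Assumption 1 and Cauchy–Schwarz,

$$\mathbb E\|\zeta_s\|^2\le2\cdot4^{-\nu(s)}L^2\,\mathbb E\|x_s-x_{s^-}\|^2\le2\cdot2^{-\nu(s)}L^2\gamma^2\sum_{r=s^-}^{s-1}\mathbb E\|g_r\|^2.$$

Each $e_t$ is a sum of at most $H$ terms $\zeta_s$, and $\zeta_s$ occurs exactly when $s\le t<s+2^{\nu(s)}$. For each of the $H$ values of $\nu(s)$, the intervals $[s^-,s)$ are disjoint. Hence

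$$\sum_{t<T}\mathbb E\|e_t\|^2\le2H^2L^2\gamma^2\sum_{t<T}\mathbb E\|g_t\|^2=\frac12\sum_{t<T}\mathbb E\|g_t\|^2.$$

The function $f$ is $L$-smooth by Jensen's inequality, so

$$f(x_t-\gamma g_t)\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\frac\gamma2(1-\gamma L)\|g_t\|^2+\frac\gamma2\|e_t\|^2.$$

Sum over $t<T$ and use $\gamma L\le1/2$. This gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\gamma T}=\frac{4HL\Delta}T\le\frac{\varepsilon^2}4.\qquad\square$$

### A.3 Proof of Lemma 3

We prove the lemma for platforms and, with $\mathcal E_w$ and $A_w$, for networks. Fix $\eta\in(0,1]$ and $v$ with $\operatorname{Var}(v)\le1$. We may assume that $\bar v=0$ and $v_i\in\mathbb R^n$.

**Step 1: shares.** Since every $\pi_i\le1/2$, the weights are the side lengths of a closed, possibly degenerate, polygon. Thus there are unit vectors $\omega_i\in\mathbb R^2$ with $\sum_i\pi_i\omega_i=0$. In $\mathbb R^{n+3}$, let

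$$e=(1,0,0),\qquad q_i=\Big(1,\ \frac8\eta v_i,\ \frac8\eta\omega_i\Big).$$

Then $\sum_i\pi_iq_i=e$ and $\sum_i\pi_i\|q_i\|^2\le129/\eta^2$.

Call $S$ *weak* if it does not resolve $(v,\eta)$ or has at most one element. Let $P_S$ be the orthogonal projection onto $W_S=\operatorname{span}\{q_i:i\in S\}$. If $S$ is weak, every affine combination of the vectors $(v_i,\omega_i)$, $i\in S$, has norm at least $\eta$. Therefore every $z\in W_S$ satisfies $\|z\|\ge8|\langle z,e\rangle|$, and

$$\|P_Se\|\le1/8.\tag{2}$$

Let $R$ be a uniformly random linear isometry from $\mathbb R^{n+3}$ into $\mathbb R^m$. Suppose that $\|z\|\le1$ and that $z$ depends only on the shares $(Rq_i)_{i\in S}$ and on variables independent of $R$. If (2) holds, then

$$\mathbb P\big(\langle Re,z\rangle\ge1/4\big)\le\exp\big(-(m-n)/128\big).\tag{3}$$

Indeed, $RP_Se$ contributes at most $1/8$. Given the shares, $R(e-P_Se)$ is uniform on a sphere of radius at most one, in a space of dimension at least $m-n$. The standard spherical cap bound gives (3).

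**Step 2: the chain.** Take independent copies $R_1,\dots,R_J$ of $R$. For $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$, define

$$\rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\theta_j=R_je,\qquad y_j=\langle\theta_j,\rho(x_j)\rangle,\qquad y_0=1.$$

Fix a $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and satisfies $0\le\Psi'\le8$. Set

$$F_i^{(k)}(x)=\frac{\|x\|^2}{50}-\sum_{j=1}^k\Psi(y_{j-1})\big(1+\langle R_jq_i,\rho(x_j)\rangle\big),\qquad F_i=F_i^{(J)}.$$

The weighted mean of the $F_i$ is

$$F(x)=\frac{\|x\|^2}{50}-\sum_{j=1}^J\Psi(y_{j-1})(1+y_j).$$

We need four properties.

(i) The function $F_i^{(k)}$ depends only on $R_1,\dots,R_{k-1}$ and on the share $R_kq_i$. If $y_j<1/4$ for all $j\ge k$, then $F_i=F_i^{(k)}$ near $x$.

(ii) We have $F(0)-\inf F\le2J$, because $|y_j|\le1$.

(iii) The $F_i$ are mean-square $(C_1/\eta)$-smooth, for an absolute constant $C_1$. The value, gradient and Hessian of $z\mapsto\langle s,\rho(z)\rangle$ have norm at most $6\|s\|$. Since $\|q_i\|\ge1$, each term of the sum has Hessian norm at most $C\|q_i\|$. Terms of the same parity involve disjoint blocks, so $F_i$ is $C\|q_i\|$-smooth. Now use $\sum_i\pi_i\|q_i\|^2\le129/\eta^2$.

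(iv) If some $y_j<1/2$, then $\|\nabla F(x)\|\ge1/125$.

To prove (iv), take the first such $j$, and put $\beta=\sqrt{1+\|x_j\|^2}$. Then

$$\nabla_{x_j}F=\frac{x_j}{25}-\frac\kappa\beta\big(\theta_j-y_j\rho(x_j)\big),\qquad\kappa=1+\Psi'(y_j)(1+y_{j+1})\in[1,17],$$

where $\kappa=1$ if $j=J$. Suppose first that $\beta\le5$. We have

$$-\langle\nabla_{x_j}F,\theta_j\rangle=\frac{\kappa(1-y_j^2)}\beta-\frac{\beta y_j}{25}.$$

For $y_j\le0$, this is at least $\beta^{-3}\ge1/125$, because $y_j^2\le1-\beta^{-2}$. For $0<y_j<1/2$, it is at least $3/20-1/10$. If instead $\beta>5$, the component of $\nabla_{x_j}F$ along $x_j$ is at least

$$\frac{\|x_j\|}{25}-\frac\kappa{\beta^3}\ge\frac{\sqrt{24}}{25}-\frac{17}{125}>\frac1{125}.$$

This proves (iv).

Now rescale by setting

$$f_i(x)=250\varepsilon\lambda\,F_i(x/\lambda),\qquad\lambda=\frac{250\varepsilon C_1}{\eta L},\qquad J=\Big\lfloor\frac{\eta K}{2\cdot250^2C_1}\Big\rfloor.$$

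By (ii) and (iii), both assumptions hold. By (iv), every $\varepsilon$-stationary point has all $y_j\ge1/2$. From here on we work in the unscaled variables and assume $J\ge2$.

**Step 3: phases.** A *schedule* is a sequence of at most $Q$ awake sets. We divide it into phases. Let $U$ be the union of the sets woken so far in the current phase. On a platform, $U$ is a single *group*. In a network, the groups are the connected components of $U$. The phase is *completed* by the first round after which the holders of some group resolve $(v,\eta)$. We call that round *final*, and the next phase starts with $U=\emptyset$.

Let $P=\lfloor J/2\rfloor$. We claim that, for large $m$, every protocol meeting the goal completes $P$ phases with probability at least $1/2$.

Fix the protocol's seed and an arbitrary schedule. Its *ideal run* forces the awake sets to follow that schedule and changes the oracle answers as follows. In phase $p\le P$, put $j=2p-1$. Device $i$ receives answers from $F_i^{(j)}$ in non-final rounds, and from $F_i^{(j+1)}$ in the final round.

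By (i) and induction on rounds, the ideal run has these dependencies.

- Everything before phase $p$ depends only on $R_1,\dots,R_{j-1}$.
- A query in a non-final round depends in addition only on the shares $R_jq_{i'}$ of the querying device's group. The holders of that group form a weak set.
- If the schedule ends before phase $p$ is completed, the output depends in the same way on the shares of a weak, possibly empty, set.
- A query by device $i$ in the final round depends only on $R_1,\dots,R_j$ and on its own share $R_{j+1}q_i$. The set $\{i\}$ is weak.

Call a query answered by $F_i^{(k)}$ *bad* if $y_l\ge1/4$ for some $l\ge k$. Call an output in an uncompleted phase $p$ bad if $y_{2p-1}\ge1/4$. For each query or output and each relevant index, (3) bounds the probability of this event. For $l>k$ we use (3) with $S=\emptyset$.

The number of schedules, queries and indices is finite and independent of $m$. Hence, for large $m$, with probability at least $5/6$ no ideal run has a bad query or output. This union bound covers all schedules, so it also accounts for information carried by the timing of wake-ups.

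On this event, (i) and induction on queries show that the real run agrees with the ideal run of its own schedule through the first $P$ phases. If it completes fewer than $P$ phases, its output is not $\varepsilon$-stationary. The claim follows, since $2/3-1/6=1/2$.

**Step 4: energy.** On a platform, condition on the isometries, the seed and the history before phase $p$. The protocol's behavior during that phase is then a plan. By (1), the expected cost of the phase is at least $A_v(\eta)$ times its probability of completion. The expected total cost is therefore at least $PA_v(\eta)/2$.

In a network, every completed phase wakes a connected resolving set and pays at least its price.

In both cases, some choice of the isometries costs at least the average. Taking the supremum over $v$ gives the lower bound $cK\eta A(\eta)$ when $J\ge2$.

**Step 5: the term $A(0)$.** Take centered, affinely independent vectors $v_i$, and put $q_i=(1,Bv_i,0)$. For large $B$, inequality (2) holds for every proper subset $S$ of $[n]$. Define

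$$f_i(x)=\frac L2\|x\|^2-2\varepsilon\langle Rq_i,x\rangle.$$

Assumption 1 holds, and the gap is $2\varepsilon^2/L\le\Delta$. An $\varepsilon$-stationary point satisfies $\|L\hat x-2\varepsilon Re\|\le\varepsilon$. In particular, it is nonzero and $\langle Re,\hat x/\|\hat x\|\rangle\ge1/4$.

Under a fixed schedule in which no group contains all holders, the output depends only on the shares of a proper subset. By (3) and the same union bound, some group must contain all holders with probability at least $1/2$. Step 4 then gives the lower bound $A(0)/2$.

Finally, if $J<2$, then $K\eta\le C$, and so $K\eta A(\eta)\le CA(0)$. □

### A.4 Proof of Theorem 1

The lower bound follows from Lemma 3.

For the upper bound, run Nested Averaging with the rules of Lemma 1. There are $T2^{-k-1}$ steps with $\nu(t)=k$. Up to an arbitrarily small additive term, the expected energy is at most

$$A(0)+\sum_{k<H}T2^{-k-1}A(2^{-k})\le A(0)+\tfrac12TH\Gamma.$$

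Here $H=O(\log K)$ and $T=O(K\log K)$. By Lemma 2 and Markov's inequality, the algorithm succeeds with probability at least $3/4$.

The number of rounds is almost surely finite, and its distribution does not depend on $d$ or on the losses. Stopping after a sufficiently large number $Q$ of rounds loses at most $1/12$ in success probability and makes the protocol dimension-free. □

### A.5 Proof of Lemma 4

For a nonempty set $X$ of holders, let $h^X_i=\mathbf 1_X(i)/\sqrt{\pi(X)}$. This family has variance at most one and mean $\sqrt{\pi(X)}$, and it vanishes outside $X$. If $X$ and $X'$ have mass at least $p$, any set that resolves $\big((h^X,h^{X'})/\sqrt2,\ \sqrt p/2\big)$ must meet both. Thus

$$\text{some connected set of price at most }2\Gamma_w/\sqrt p\text{ meets both }X\text{ and }X'.\tag{4}$$

**A central node.** For distinct nodes, let $\operatorname{dist}(u,u')$ be the least price of a path between them, including its endpoints. With $\operatorname{dist}(u,u)=0$, this is a pseudometric. Put $\alpha=6\Gamma_w$. By (4), any two sets of mass at least $1/8$ are within distance $\alpha$.

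Repeat the following until no holder remains. Choose a remaining holder $r$. Let $k\ge0$ be least such that the remaining mass within distance $(k+1)\alpha$ of $r$ is at most twice the remaining mass within distance $k\alpha$. Then $k\le\Lambda$. Call the remaining holders in the smaller ball a *core*, and delete the larger ball.

The cores have total mass at least $1/2$, and they are more than $\alpha$ apart. If every core had mass below $1/8$, we could split them into two families of mass at least $1/8$ each, a contradiction. Hence some set $X$ of mass at least $1/8$ lies within distance $\alpha\Lambda$ of a holder $r$.

Let $p(s)$ be the mass of the holders at distance more than $\alpha\Lambda+s$ from $r$. Apply (4) to these holders and $X$, with $p=p(s)/8$. This gives $p(s)\le\alpha^2/s^2$. Integrating, and using $\Lambda\ge1$,

$$\mathbb E_{i\sim\pi}\operatorname{dist}(r,i)\le\alpha\Lambda+2\alpha\le18\,\Gamma_w\Lambda.\tag{5}$$

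**The rule.** Let $\operatorname{Var}(v)\le1$. Some connected set of price at most $5\Gamma_w/\eta$ resolves $\big((v,h^X)/\sqrt2,\ \eta/5\big)$. This set resolves $(v,\eta)$. It also meets $X$, since otherwise the distance to the mean would be at least $1/4$. Joining it to $r$ adds a price of at most $6\Gamma_w\Lambda$.

Apply the proof of Lemma 1 to mixtures of single connected sets that contain $r$. It gives a random such set and weights with error $2\eta^2$, at expected price at most $5\Gamma_w/\eta+6\Gamma_w\Lambda+\delta$. Draw them independently of $i$ and $i'$, and add cheapest paths from $r$ to $i$ and to $i'$. By (5), these paths add at most $36\Gamma_w\Lambda$ in expectation. □

### A.6 Proof of Theorem 2

**Lower bounds.** The lower bound in (a) was proved in Section A.3. If the prices sum to one, then $\mathcal B\ge\mathcal E_w$. Putting the whole price on one holder gives $A_w(0)=1$. These facts give the lower bound in (b).

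**Upper bound in (a).** Use the seed to draw independent leaders $i_1,\dots,i_T$ from $\pi$. At step $t$, leader $i_t$ holds the state of Nested Averaging. The state consists of the latest pair $(x_s,g_s)$ with $2^k\mid s$, for each $k\le H$, and the output iterate once it has been reached.

Draw $U_t\ni i_t,i_{t+1}$ and weights from Lemma 4, with $\eta=2^{-\nu(t)}$. On a spanning tree of $U_t$, broadcast the two query points, collect the weighted sum, and pass the state to $i_{t+1}$. Every node knows its depth from the seed, so each node of $U_t$ is awake $O(1)$ times. The initial gradient and the final broadcast use a connected set of price $A_w(0)$ that contains all holders.

The weights of different steps are independent, so Lemma 2 applies. Up to an arbitrarily small additive term, the expected energy is at most

$$CA_w(0)+C\sum_{k<H}T2^{-k}\,\Gamma_w(2^k+\Lambda)=O\big(A_w(0)+T\Gamma_w(H+\Lambda)\big).$$

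**Upper bound in (b).** Fix $\eta$. Consider all ways of drawing $(U,\xi)$ with the properties in Lemma 4 other than the price bound. They are closed under mixtures chosen independently of the leaders. Hence their vectors $(\mathbb P(u\in U))_{u\in V}$ form a convex set.

Since $\Gamma_*>0$, Lemma 4 and the minimax theorem, over prices that sum to one, give a choice with

$$\mathbb P(u\in U)\le43\,\Gamma_*(1/\eta+\Lambda)\quad\text{for every }u.$$

Use these choices in the protocol above. Each node then lies in $O(T\Gamma_*(H+\Lambda))$ of the sets $U_t$ in expectation. The sets with odd $t$ are independent, and so are those with even $t$. By Chernoff's inequality and a union bound, with probability at least $11/12$ every node lies in $O(T\Gamma_*(H+\Lambda)+\log|V|)$ of the sets.

All nodes can check this event from the seed, and they abort if it fails. The success probability is at least $3/4-1/12=2/3$. □

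### A.7 Proof of Theorem 3

Choose $m\ge2$ such that $k=\lceil18\ln(2m)\rceil$ satisfies $2(k+1)\le m^\delta$. Give the cube $\Omega=\{-1,1\}^m$ the uniform measure.

**Step 1: a low-rank set that meets every large set often.** Define a random $S\subseteq\Omega$ as follows. With probability $1/m$, take $S=\Omega$. Otherwise, draw $y\in\Omega$ and $h:[m]\to[k]$ uniformly and independently, and take

$$S=\{x^s:s\in\{-1,1\}^k\},\qquad x^s_j=y_js_{h(j)}.$$

In the second case $S$ spans at most $k$ dimensions. Thus $\mathbb E\operatorname{rank}S\le k+1$.

We claim that $S$ meets every $X\subseteq\Omega$ of measure $p$ with probability at least $\sqrt p/2$. For $\sqrt p\le1/m$, the first case suffices.

Otherwise, consider the second case, and let $Y$ be the fraction of the vectors $s$ with $x^s\in X$. Then $\mathbb EY=p$. For fixed $s,s'$, the points $x^s$ and $x^{s'}$ are uniform and $\tau$-correlated, where $\tau=\langle s,s'\rangle/k$.

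The small-set expansion theorem [23, Ch. 9] states that both points of such a pair lie in $X$ with probability at most $p^{2/(1+\tau)}$ when $\tau\ge0$. By the Fourier expansion, the bound holds with $|\tau|$ when $\tau<0$. For uniform $s,s'$, Hoeffding's inequality gives $\mathbb P(|\tau|>1/3)\le2e^{-k/18}\le1/m$. Therefore

$$\mathbb EY^2\le p^{3/2}+p/m\le2p^{3/2},\qquad\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\sqrt p}2.$$

This proves the claim.

**Step 2: products.** For $\phi\ge0$ on $\Omega$, the claim and the triangle inequality in $L^2$ give

$$\mathbb E\max_S\phi\ge\frac12\int_0^\infty\|\mathbf 1_{\{\phi>t\}}\|_2\,dt\ge\frac12\|\phi\|_2.$$

Let $\mathbf S=S_1\times\dots\times S_D$ be a product of independent copies of $S$. For $\phi\ge0$ on $\Omega^D$, induction on $D$ gives

$$\mathbb E\max_{\mathbf S}\phi\ \ge\ \mathbb E_{S_1}\max_{x_1\in S_1}2^{-(D-1)}\|\phi(x_1,\cdot)\|_2\ \ge\ 2^{-D}\|\phi\|_2.$$

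In particular, $\mathbf S$ meets every set of measure $p$ with probability at least $2^{-D}\sqrt p$.

**Step 3: the network.** Set $K=m^D$. The holders are the points of $\Omega^D$. To a holder $x$, associate the unit vector

$$z_x=K^{-1/2}\,x_1\otimes\dots\otimes x_D\in\mathbb R^K.$$

For each nonempty product set $B\subseteq\Omega^D$, add a relay adjacent to the holders in $B$. Its price is $\operatorname{rank}\{z_x:x\in B\}$. Add a hub adjacent to all relays. The holders and the hub have price zero. Since $m$ is fixed, $|V|\le K^{O_\delta(1)}$.

**Step 4: the cut bound.** Give the holders and the hub budget $1+K$. Give relay $B$ the budget

$$b_B=2^DK\,\mathbb P(\mathbf S=B)+\mathbf 1_{\{B=\Omega^D\}}.$$

Let $Z$ separate sets $X$ and $X'$ of mass at least $p$. If $Z$ contains a holder or the hub, its constraint holds. Otherwise $Z$ contains all relays adjacent to $X$, or all relays adjacent to $X'$, since there would be a path through the hub if it did not. By Step 2, its budget is at least $1+K\sqrt p$.

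Rank is multiplicative under tensor products, so

$$\mathrm{Cut}_w\le2^DK(k+1)^D+K\le2K^{1+\delta}.$$

**Step 5: the energy.** Take $v_x=z_xz_x^\top$, with the Frobenius norm. Then $\operatorname{Var}(v)\le1$ and $\bar v=I/K$.

Suppose that the vectors $z_x$ of a set of holders span a space $W$ of dimension at most $K/2$. Every matrix in the affine hull of their $v_x$ vanishes on $W^\perp$. Its distance from $I/K$ is therefore at least $1/\sqrt{2K}$. So, for $\eta=1/(2\sqrt K)$, every resolving set has rank greater than $K/2$.

A connected resolving set thus contains at least two holders, and each of them is adjacent to a relay in the set. Its price is at least its rank. Hence $A_w(\eta)\ge K/2$ and $\Gamma_w\ge\sqrt K/4$. Theorem 2(a) gives $\mathcal E_w\ge cK^{3/2}$. □
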